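# A Short Proof of Unbiasedness for Exact Multilevel Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hodgson, Johansen and Pollock combined multilevel splitting with $\varepsilon$-strong simulation to estimate rare event probabilities in continuous time without bias. Their proof passes to a coupled particle system and runs a backward induction over the levels. We give a proof in two short steps. With splitting switched off, the algorithm is one trial of crude Monte Carlo. With splitting switched on, its output is an average of such trials. No auxiliary particle system, induction over levels or strong Markov property is needed. The argument extends to the resampling version of the algorithm.

## 1 Introduction

An event of very small probability is seldom seen in a direct simulation, so estimating that probability calls for special methods. Let $X$ be a Markov process in $\mathbb{R}^d$ with continuous paths, and write $\tau_S=\inf\{t\ge 0: X(t)\in S\}$. For disjoint sets $A$ and $B$, the quantity to be estimated here is

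$$p=\mathbb{P}(\tau_B<\tau_A).$$

*Multilevel splitting* (MLS), which dates from Kahn and Harris (1951), copies a trajectory whenever it reaches a new level on the way to $B$. For a diffusion, the crossings are usually detected on a time grid, and this causes bias. An *$\varepsilon$-strong* sampler (Beskos et al., 2012; Pollock et al., 2016) instead encloses the true path in a tube that can be narrowed on demand. Hodgson, Johansen and Pollock (2022), hereafter HJP, use such tubes to decide crossings exactly. Their main result (Proposition 1 and Corollary 1 there) is that the resulting estimator is unbiased.

The difficulty is that a tube reveals neither the time nor the place of a crossing, so a particle is copied late, with its past only partly known. HJP handle this through an idealised scheme in which copies stay coupled for a while. They attach a Markov chain and its semigroup to that scheme, adapt the backward induction of Amrein and Künsch (2011), and then identify the implementable algorithm with the idealised one.

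Other unbiasedness proofs for particle methods use martingales (Del Moral, 2004; Bréhier et al., 2016) or a change of measure on an extended space (Andrieu et al., 2010). The simplest we know, and the closest to ours, is that of Dean and Dupuis (2009, Lemma 5 of the arXiv version), for discrete-time chains split at the moment of crossing. They introduce a second algorithm in which killed particles go on branching, and observe that each of its trajectories reaches $B$ with probability $p$. L'Ecuyer et al. (2018) prove a similar identity for generalized splitting.

Averaging over lines of descent is therefore an established idea. Our observation is that it can be applied to the *procedure calls* of the implementable algorithm. The calls along one line are a single uninterrupted use of the sampler, so they all examine one path of $X$. The time at which copies are made then plays no part in the proof.

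Sect. 2 describes splitting and $\varepsilon$-strong simulation. Sects. 3.1 and 3.2 prove the result of HJP, and Sect. 3.3 extends the argument to resampling. Sect. 4 gives two examples concerning the hypotheses, and Sect. 5 compares the proof with earlier ones.

## 2 Background

### 2.1 Multilevel Splitting

Let $A$ and $B_1\supset\dots\supset B_m=B$ be closed sets, with $A\cap B_1=\emptyset$ and $\tau_A<\infty$ almost surely. The law of $X(0)$ is arbitrary. Write $\tau_i=\tau_{B_i}$ and $\sigma_i=\tau_i\wedge\tau_A$. Because the sets are nested,

$$\{\tau_1<\tau_A\}\supset\dots\supset\{\tau_m<\tau_A\}=\{\tau_B<\tau_A\}.\tag{1}$$

A splitting algorithm is assembled from $m$ *stages*. A stage is a randomised procedure that takes the state of a particle and returns a new state with a verdict, success or failure. Stage 1 takes no input. The *unsplit run* calls stages $1,\dots,m$ once each, passing each output to the next stage and stopping at the first failure. It *succeeds* if all $m$ calls do.

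---

**Algorithm 1** Multilevel Splitting

Given the stages and positive integers $N_0,R_1,\dots,R_{m-1}$:

1. Make $N_0$ calls to stage 1, and list the successful outputs in $S_1$.
2. For $i=2,\dots,m$, make $R_{i-1}$ calls to stage $i$ on each member of $S_{i-1}$, and list the successful outputs in $S_i$.
3. With $N_m=|S_m|$, return
$$\hat p=\frac{N_m}{N_0R_1\cdots R_{m-1}}.$$

---

Each call, given the outputs of its ancestors, has the law that the stage prescribes for its input. No independence between calls of the same stage is required.

In the Sequential Monte Carlo (SMC) variant, every stage has the same number of calls.

---

**Algorithm 2** MLS via SMC

Given the stages and $N$ slots per stage, each with its own independent source of randomness:

1. Call stage 1 in every slot. Let $N_1$ be the number of *survivors*, that is, successful slots.
2. For $i=2,\dots,m$: if $N_{i-1}=0$, return $0$. Otherwise each slot independently picks a parent uniformly among the survivors of stage $i-1$, and calls stage $i$ on the parent's output. Let $N_i$ be the number of survivors.
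3. Return $\hat p^{\mathrm{SMC}}=\prod_{i=1}^m (N_i/N)$.

---

### 2.2 $\varepsilon$-strong Simulation

Divide time into *blocks* of length $T$. An $\varepsilon$-strong sampler describes a path by *segments* $(I,C)$, where $I$ is a closed time interval and $C$ is a closed ball. It accepts two kinds of *request*: to extend the description by one or more blocks, or to refine a segment. Its *answer* is a finite list of consecutive segments covering the times concerned, together with any auxiliary data. A particle's *skeleton* is the record of the answers it holds, and its *current* segments are those not yet refined.

A segment can be named by its position in the successive lists, so the possible requests form a countable set. We use two properties.

- **(E1)** Answers $Y_r$ to all requests $r$ are defined on one probability space with $X$, and almost surely $X(I)\subset C$ for every segment.
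- **(E2)** The sampler meets a request $r$ by drawing from the conditional law of $Y_r$ given the answers already in the skeleton.

These are the requirements of enclosure and exact conditional sampling from Sect. 2.3 of HJP, in the form in which their algorithms use them. HJP also assume that the end-points of the approximation are exact, which is what gives (E2) for extensions. If the skeleton contains $X(kT)$, as it does for the two samplers cited above, the next block can be started afresh from that value. HJP word this assumption as an equality in law. It has to hold jointly with the rest of the block, as Sect. 4.1 shows.

## 3 Unbiased Estimation of Rare Event Probabilities

### 3.1 Crossing the Barriers Without Splitting

*Exact MLS* (HJP, Algorithm 6) is Algorithm 1 with skeletons as states. We write $\hat p^{\mathrm{ex}}$ for its output. Stage $i$ (HJP, Algorithm 4) makes requests, each determined by the answers so far, until it finds one of two *certificates* among the current segments:

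- for success, a ball contained in $B_i$, with no earlier ball meeting $A$;
- for failure, a ball contained in $A$, with no earlier ball meeting $B_i$.

Any continuous path enclosed by the segments has $\tau_i<\tau_A$ in the first case and $\tau_A<\tau_i$ in the second. We allow every order of requests under which the algorithm halts almost surely, that is, every order for which $\hat p^{\mathrm{ex}}$ is defined. Remark 2 supplies one.

*Idealised splitting with coupling* (HJP, Algorithm 5) is Algorithm 1 with whole paths on intervals $[0,kT]$ as states. We write $\tilde p$ for its output. Stage $i$ appends blocks, possibly none, until the path has met $A\cup B_i$, and succeeds if it met $B_i$ first. Copies of a particle thus agree up to the end $\tilde\sigma_i$ of the block containing $\sigma_i$. Here the answers are the blocks of $X$ themselves, and (E2) is the Markov property at the fixed times $kT$.

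**Lemma 1** *In both schemes, the unsplit run succeeds with probability $p$.*

**Proof** Draw $X$ and all the $Y_r$ at the outset, and let the run read its answers from them. The event that its first requests are $r_1,\dots,r_{n+1}$ is determined by $Y_{r_1},\dots,Y_{r_n}$. So each answer read has the conditional law in (E2), and the law of the run is unchanged.

All stages now examine the same path $X$. Hence stage $i$, if reached, succeeds exactly when $\tau_i<\tau_A$. By (1), the run succeeds exactly when $\tau_B<\tau_A$. □

The first step is the familiar principle of deferred decisions (Motwani and Raghavan, 1995).

### 3.2 Exact MLS

The second step makes no reference to $X$.

**Proposition 1** *Take any stages whose unsplit run halts almost surely and succeeds with probability $q$. Then Algorithm 1 halts almost surely and $\mathbb{E}[\hat p]=q$.*

**Proof** Fix one of the $N_0R_1\cdots R_{m-1}$ words $u=(u_1,\dots,u_m)$ with $1\le u_1\le N_0$ and $1\le u_i\le R_{i-1}$ for $i\ge2$. Follow the $u_1$-th call to stage 1, then the $u_2$-th call made on its output, and so on, stopping at the first failure. Since $u$ was fixed in advance, these calls form an unsplit run.

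Every call belongs to one of these finitely many runs, so the algorithm halts. The members of $S_m$ correspond one-to-one to the words whose runs succeed. Thus $\hat p$ is the average of the success indicators of the runs, each of which has mean $q$. □

Lemma 1 gives $q=p$, and the result of HJP follows.

**Corollary 1** *For all positive integers $N_0,R_1,\dots,R_{m-1}$,*
$$\mathbb{E}[\tilde p]=\mathbb{E}[\hat p^{\mathrm{ex}}]=p.$$

**Remark 1 (Reduced states)** HJP's pseudo-code for the coupled scheme keeps only $V_i=(\sigma_i,\tilde\sigma_i,X(\sigma_i),\tilde X(\tilde\sigma_i))$, where $\tilde X$ is the approximating path. Stage $i$ draws from the conditional law of $V_i$ given $V_{i-1}$ and succeeds if the third coordinate lies in $B_i$. Corollary 1 holds for this version too. Continue its unsplit run through all $m$ stages, ignoring failures. Consecutive states then have the law of $(V_{i-1},V_i)$. By (1), success at stage $m$ has probability $p$ and almost surely entails success at every earlier stage. So $q=p$ again.

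**Remark 2 (Halting)** Assume, as HJP do, that a ball obtained by $\ell$ refinements has radius $\varepsilon_{\ell+1}$, where $\varepsilon_\ell\downarrow0$. Assume also their regularity condition: for each fixed $t>0$, almost surely, if $X([0,t])$ meets $A$ or $B_i$ then it meets the interior of that set. The following order then halts. *While there is no certificate, refine all current segments whose balls meet $A\cup B_i$, or request one more block if there are none.*

It suffices to check the unsplit run, with $X$ drawn at the outset. Only finitely many blocks are requested, because $\tau_A<\infty$. Suppose stage $i$ never halts, and let $[0,t]$ be its final time span. Then some ball meets $A\cup B_i$ in every later round, and the radii of such balls tend to zero uniformly. So $X([0,t])$ meets $A\cup B_i$. Say it meets $B_i$ first; the other case is symmetric. Regularity, applied at rational times and multiples of $T$, gives $s\le t$ with $s<\tau_A$ and $X(s)$ interior to $B_i$. As $X([0,s])$ is at positive distance from $A$, a segment containing $s$ eventually provides a certificate. This is a contradiction.

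### 3.3 Exact MLS via SMC

HJP's Algorithm 7 is Algorithm 2 with the stages of exact MLS. Its genealogy depends on which particles survive. Even so, one line can be chosen before the simulation starts, and the estimator turns out to be the conditional probability that this line succeeds.

**Proposition 2** *Under the hypothesis of Proposition 1, Algorithm 2 halts almost surely and $\mathbb{E}[\hat p^{\mathrm{SMC}}]=q$. In particular, exact MLS via SMC is unbiased for $p$.*

**Proof** Any sequence of slots $(j_1,\dots,j_m)$ defines an unsplit run, driven by the sources of randomness in those slots. Every call belongs to one of these finitely many runs, so the algorithm halts.

In advance, give each slot $j$ of each stage $i\ge2$ an independent *first choice* $a_i(j)$, uniform on $\{1,\dots,N\}$. Use it as the parent if it survives stage $i-1$, and otherwise draw a uniform survivor. A given survivor becomes the parent with probability $1/N_{i-1}$, as required, and does so by first choice with probability $1/N$. So, whichever parent is obtained, it was the first choice with conditional probability $N_{i-1}/N$. The simulation uses first choices only through the parents. Therefore, given the record $\mathcal P$ of all parents and outputs, the parent links are first choices independently, with these probabilities.

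Let $J_m$ be an independent uniform slot, and put $J_{i-1}=a_i(J_i)$ for $i=m,\dots,2$. Let $E$ be the event that the unsplit run through $(J_1,\dots,J_m)$ succeeds. These slots were chosen in advance, so $\mathbb{P}(E)=q$. Also, $E$ occurs exactly when slot $J_m$ survives stage $m$ and all $m-1$ links in its ancestry are first choices. Hence

$$\mathbb{P}(E\mid\mathcal P)=\frac{N_m}{N}\prod_{i=2}^m\frac{N_{i-1}}{N}=\hat p^{\mathrm{SMC}},$$

both sides being zero if the population dies out. Taking expectations completes the proof. □

Choosing parents by rejection is a known device (Murray et al., 2016). Schmon et al. (2019) note that its acceptance probability yields the factors of the SMC estimator, whose unbiasedness they take as known. Here that observation is used to prove unbiasedness.

## 4 Illustrations

Two examples show that neither the joint reading of the end-point assumption nor the halting requirement can be dropped. In both, $X$ is standard Brownian motion started at $1$, with $A=(-\infty,0]$, $B=[3,\infty)$ and $m=1$. The probability of reaching $B$ before $A$ from $x\in[0,3]$ is $x/3$.

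### 4.1 End-points With the Correct Marginal Law

On each of the events $\{\sigma_1>T\}$ and $\{\sigma_1\le T\}$, the variable $X(T)$ has a sub-probability density bounded below on $[1,2]$ by some $c>0$. Fix $0<\delta\le 1/2$. By independent thinning, choose events $F\subset\{\sigma_1>T\}$ and $F'\subset\{\sigma_1\le T\}$ on which $X(T)$ has densities $c\,\mathbb{I}_{[1,1+\delta]}$ and $c\,\mathbb{I}_{[1+\delta,1+2\delta]}$ respectively. Then

$$X'=X(T)+\delta(\mathbb{I}_F-\mathbb{I}_{F'})$$

has the law of $X(T)$ and lies within $\delta$ of it.

Consider a run that treats the first block correctly and then continues from $X'$. The shift has no effect on $F'$, where the outcome is already settled, and it helps on $F$. The run therefore succeeds with probability $p+c\delta^2/3$. A correct marginal law does not prevent bias, even without splitting.

### 4.2 The Order of Refinement

HJP's Algorithm 3 refines the earliest undecided segment, although their Remark 6 permits other orders. For some samplers that order does not halt. Take a sampler with nested balls whose radii halve at each refinement, and multiply every radius by four. The result is still $\varepsilon$-strong. Each ball now contains in its interior the whole path over its own segment, and over the segment from which it was refined.

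With positive probability, $X$ reaches $B$ before $A$ during the first block, but overshoots so little that no initial ball lies in $B$. A segment containing $\tau_B$ is always undecided, so every segment chosen for refinement begins no later than $\tau_B$. All the new balls then contain points below $3$, and no certificate ever appears. This artificial example says nothing against the particular samplers that HJP use, and the order in Remark 2 avoids the problem.

## 5 Discussion

The proof of Corollary 1 consists of Lemma 1, which involves no branching, and Proposition 1, which involves no diffusion. This separation removes the semigroup, the filtration of the particle system and the backward induction of HJP. It also removes the need to identify exact MLS with the coupled scheme. That identification is delicate: two copies refine their inherited skeleton independently and may disagree about a further crossing inside it, whereas coupled copies cannot. Our argument never compares two copies.

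Proposition 1 is the averaging idea of Dean and Dupuis (2009), specialised to fixed splitting ratios and freed of their auxiliary algorithm and absorbing dynamics. Their trajectories have the right law because the chain is restarted at each entrance time, from a state that exact MLS never learns. Lemma 1 needs no such restart. Their construction also requires a genealogy drawn independently of the trajectories, which excludes resampling, and Proposition 2 removes that restriction.

The Markov property was used only to extend a path in accordance with (E2). Corollary 1 for $\hat p^{\mathrm{ex}}$ therefore holds for any continuous process with a sampler satisfying (E1) and (E2), provided the algorithm halts. The argument says nothing about variance, which does depend on the joint law of the copies.

## References

Amrein M, Künsch HR (2011) A variant of importance splitting for rare event estimation: fixed number of successes. ACM Trans Model Comput Simul 21(2):13

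Andrieu C, Doucet A, Holenstein R (2010) Particle Markov chain Monte Carlo methods. J R Stat Soc B 72(3):269–342

Beskos A, Peluchetti S, Roberts G (2012) $\varepsilon$-strong simulation of the Brownian path. Bernoulli 18(4):1223–1248

Bréhier CE, Gazeau M, Goudenège L, Lelièvre T, Rousset M (2016) Unbiasedness of some generalized adaptive multilevel splitting algorithms. Ann Appl Probab 26(6):3559–3601

Dean T, Dupuis P (2009) Splitting for rare event simulation: a large deviation approach to design and analysis. Stoch Process Appl 119(2):562–587. arXiv:0711.2037

Del Moral P (2004) Feynman-Kac Formulae. Springer, New York

Hodgson J, Johansen AM, Pollock M (2022) Unbiased simulation of rare events in continuous time. Methodol Comput Appl Probab 24. arXiv:2102.08057

Kahn H, Harris TE (1951) Estimation of particle transmission by random sampling. Natl Bur Stand Appl Math Ser 12:27–30

L'Ecuyer P, Botev ZI, Kroese DP (2018) On a generalized splitting method for sampling from a conditional distribution. In: Proceedings of the 2018 Winter Simulation Conference

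Motwani R, Raghavan P (1995) Randomized Algorithms. Cambridge University Press, Cambridge

Murray LM, Lee A, Jacob PE (2016) Parallel resampling in the particle filter. J Comput Graph Stat 25(3):789–805

Pollock M, Johansen AM, Roberts GO (2016) On the exact and $\varepsilon$-strong simulation of (jump) diffusions. Bernoulli 22(2):794–856

Schmon SM, Doucet A, Deligiannidis G (2019) Bernoulli race particle filters. In: Proceedings of AISTATS 2019, PMLR 89. arXiv:1903.00939
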